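# A Short Proof of the Decomposition Theorem for Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Ma, Xie and Geng shows that, given a separation tree of a chain graph, the search for a *c*-separator of two vertices can be confined to a local part of the tree. It is the basis of their decomposition method for structural learning. In this paper, we prove the theorem directly from the definitions, using two lemmas of a few lines each. The proof needs no case analysis of routes, no moralization criterion and no Markov property. It also gives slightly more: two non-adjacent vertices that share a tree node are *c*-separated by an explicit subset of the union of the nodes containing both of them.

**Keywords:** chain graph; *c*-separation; decomposition; separation tree; structural learning

## 1. Introduction

Chain graphs describe conditional independence by means of both directed and undirected edges; see Frydenberg (1990) and Lauritzen (1996). Constraint-based learning of a chain graph begins by deciding, for each pair of vertices, whether some set *c*-separates them (Studený, 1997). There are exponentially many candidate sets, so it is useful to know in advance where to look.

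For directed acyclic graphs (DAGs), Xie et al. (2006) showed that it suffices to look inside single nodes of a separation tree. Javidian and Valtorta (2018a) simplified their proof. Related results were given by Xie and Geng (2008) for recursive decompositions of DAGs, by Javidian and Valtorta (2018b) for multivariate regression chain graphs, and by Li et al. (2026) for maximal ancestral graphs.

For chain graphs under *c*-separation, single nodes do not suffice. Ma et al. (2008, Theorem 3) found the appropriate statement, which has an additional condition for pairs of vertices lying in a separator of the tree. Their proof passes through four lemmas, the last of which sorts routes into six situations with further subcases. The additional condition is handled by a separate appeal to a separation property of vertex boundaries. We know of no later proof of this theorem.

This paper makes two contributions: (a) a short, self-contained proof of the full theorem, in which a single argument covers all non-adjacent pairs that share a node; (b) a sharper form of the additional condition. The sharper form is what makes the proof short. Instead of fixing one node containing the two vertices, we work with the union of all such nodes. Each vertex outside this union is cut off from one of the two vertices by a separator inside the union, and one such cut rules out a connecting route.

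Section 2 fixes the terminology. Section 3 states the results and compares the argument with earlier ones, and Section 4 is a brief discussion. The complete proofs are in Appendix A.

## 2. Definitions and Preliminaries

The definitions of *c*-separation and of separation trees are those used by Ma et al. (2008).

### 2.1 Graphical Model Terminology

Let $\mathcal G$ be a graph on a finite vertex set $V$, in which two distinct vertices may be joined by either a line $x - y$ or an arrow $x\to y$. A *route* is a sequence of vertices, with repetitions allowed, whose consecutive terms are adjacent. It is *descending* if all its arrows point forward. We call $\mathcal G$ a *chain graph* if no descending route containing an arrow ends where it starts.

The *level* $h(x)$ of a vertex $x$ is the number of vertices, $x$ included, from which a descending route leads to $x$. In a chain graph,

$$h(x)=h(y)\ \text{ if } x - y,\qquad h(x)<h(y)\ \text{ if } x\to y. \tag{1}$$

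Indeed, in both cases every vertex counted for $x$ is counted for $y$. For a line the converse also holds, while for an arrow the vertex $y$ is counted for $y$ but not for $x$.

The arrows of a route cut it into *sections*, which are its maximal undirected subroutes and may be single vertices. By (1), all vertices of a section have the same level. A section $\sigma$ is *head-to-head* if it occurs on the route as $x\to\sigma\leftarrow y$. The first and last sections are never head-to-head, and two consecutive sections cannot both be head-to-head.

A route is *$S$-open* if each of its head-to-head sections meets $S$ and each of its other sections avoids $S$. In the language of Ma et al. (2008), this says that the route is not intervented by $S$.

**Definition 1** (Studený and Bouckaert, 1998). For pairwise disjoint sets $A,B,S\subseteq V$, the set $S$ *c-separates* $A$ and $B$ if no route between $A$ and $B$ is $S$-open.

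A route consisting of one edge is open for every set that avoids its two ends. Hence adjacent vertices are never *c*-separated.

### 2.2 Separation Trees

Let $\mathcal T$ be a tree whose *nodes* are distinct subsets of $V$. An edge $(C,C')$ of $\mathcal T$ carries the *separator* $K=C\cap C'$, which is said to be *connected to* $C$ and to $C'$. Deleting the edge leaves two subtrees. Write $V_1$ for the union of the nodes on the side of $C$, and $V_2$ for the union of those on the side of $C'$.

**Definition 2.** The tree $\mathcal T$ is a *separation tree* for $\mathcal G$ if its nodes cover $V$ and, at every edge, $K$ *c*-separates $A=V_1\setminus K$ and $B=V_2\setminus K$.

We call $(A,K,B)$ the *split* at $(C,C')$. Its three sets cover $V$ and are pairwise disjoint, as Definition 1 requires. In particular,

$$V_1\cap V_2=K. \tag{2}$$

For $X\subseteq V$, let $W(X)$ be the union of the nodes that contain all of $X$. We abbreviate $W(\{u\})$ to $W(u)$ and $W(\{u,v\})$ to $W(u,v)$.

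**Example 1.** The following is a small variant of the running example of Ma et al. (2008). Let $\mathcal G$ have the edges $a\to c$, $c - d$, $b\to d$, $e\to b$ and $c\to f$. The path with successive nodes

$$\{b,e\},\quad \{a,b,c\},\quad \{b,c,d\},\quad \{c,f\}$$

is a separation tree for $\mathcal G$. Here $W(b,c)=\{a,b,c,d\}$, while $W(b)$ also contains $e$ and $W(c)$ also contains $f$.

## 3. Localization of *c*-Separators

From now on, $\mathcal T$ is a separation tree for a chain graph $\mathcal G$, and $u,v$ are distinct vertices.

### 3.1 Theoretical Results

The decomposition theorem reads as follows.

**Theorem 3** (Ma et al., 2008). *Some subset of $V$ c-separates $u$ and $v$ if and only if one of the following holds:*

1. *no node contains both $u$ and $v$;*
2. *some node $C$ contains both, no separator connected to $C$ contains both, and a subset of $C$ c-separates them;*
3. *some node $C$ contains both, some separator connected to $C$ contains both, and a subset of $W(u)$ or of $W(v)$ c-separates them.*

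We obtain conditions 2 and 3 together from the next result.

**Theorem 4.** *Suppose that $u$ and $v$ are non-adjacent and lie in a common node. Put $m=\max\{h(u),h(v)\}$. Then $u$ and $v$ are c-separated by*

$$S=\{\,w\in W(u,v)\setminus\{u,v\} : h(w)\le m\,\}.$$

Thus the *c*-separator in condition 3 can be taken inside $W(u)$ and $W(v)$ simultaneously.

**Example 1. (Continued)** For the pair $b,c$ we have $m=h(c)=h(d)=5$ and $h(a)=1$, so Theorem 4 gives $S=\{a,d\}$. Every *c*-separator of this pair contains $d$, because of the route $b\to d - c$. It must then contain $a$, because of the route $b\to d - c\leftarrow a\to c$. So no single node contains a *c*-separator of $b$ and $c$.

The two lemmas behind Theorem 4 also yield the fact that Ma et al. (2008, Proposition 4) use for orienting arrows. A *complex* with *parents* $u$ and $v$ is an induced subgraph of the form $u\to w_1 - \cdots - w_r\leftarrow v$ with $r\ge1$.

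**Proposition 5** (Ma et al., 2008). *The two parents of a complex lie in a common node.*

### 3.2 Comparison with Earlier Proofs

Several ingredients of our proof come from earlier work.

- Intersecting an ancestral set with a tree node to obtain a separating set is the device of Xie et al. (2006) and Ma et al. (2008, Lemma 11). Our levels are a numerical form of the usual ordering of chain components, and inequality (3) below is the counterpart of Lemma 10 of Ma et al.
- Choosing a nearest node that contains both vertices, as we do in Lemma 8, occurs in the DAG proof of Javidian and Valtorta (2018a, Lemma 2.5).
- Skipping head-to-head sections is the idea underlying moralization (Lauritzen et al., 1990; Frydenberg, 1990). We do not use the theorem of Studený and Bouckaert (1998) that the moralization criterion is equivalent to *c*-separation.

The savings come from three sources. First, we apply the defining property of the tree only to single edges and to routes $x\to\sigma\leftarrow y$. We therefore never have to transfer blocking from a subroute to a whole route, whose sections may be different. That transfer is the difficulty in Lemma 9 of Ma et al. Second, once the head-to-head sections are deleted, the directions of the remaining edges play no role, so the six situations of their Lemma 11 do not arise. Third, working with $W(u,v)$ removes the need for a separate argument for condition 3.

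The simplified DAG proof of Javidian and Valtorta (2018a) imports four lemmas from Xie et al. (2006). It arranges that a connecting path must start with a parent of one endpoint, and uses a node containing all those parents. Its conclusion, that a single node suffices, fails for chain graphs by Example 1.

## 4. Discussion

The region $W(u,v)$ in Theorem 4 cannot be reduced on the basis of the tree alone. Given $\mathcal T$ and a pair $u,v$ in a common node, form the undirected graph that joins every two vertices sharing a node, except for $u$ and $v$. In any split $(A,K,B)$, no edge of this graph joins $A$ to $B$, so $\mathcal T$ is a separation tree for it. Every $w\in W(u,v)\setminus\{u,v\}$ gives a route $u - w - v$, and hence belongs to every *c*-separator of $u$ and $v$.

For skeleton recovery with exact independence information from a faithful distribution, Theorem 4 shows that the conditioning sets tried for a pair in a common node can always be drawn from $W(u,v)$. We have not studied the effect of this restriction with finite samples.

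## References

Frydenberg M. The chain graph Markov property. Scand J Statist 1990;17:333–353.

Javidian MA, Valtorta M. Comment on: Decomposition of structural learning about directed acyclic graphs. 2018a. arXiv:1806.11103.

Javidian MA, Valtorta M. Structural learning of multivariate regression chain graphs via decomposition. 2018b. arXiv:1806.00882.

Lauritzen SL. Graphical Models. Clarendon Press; Oxford: 1996.

Lauritzen SL, Dawid AP, Larsen BN, Leimer HG. Independence properties of directed Markov fields. Networks 1990;20:491–505.

Li Z, Xie F, Nie S, Guo X, Wang R, Zhang H. A recursive decomposition framework for causal structure learning in the presence of latent variables. 2026. arXiv:2605.10651.

Ma Z, Xie X, Geng Z. Structural learning of chain graphs via decomposition. J Mach Learn Res 2008;9:2847–2880.

Studený M. A recovery algorithm for chain graphs. Int J Approx Reasoning 1997;17:265–293.

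Studený M, Bouckaert RR. On chain graph models for description of conditional independence structures. Ann Statist 1998;26:1434–1495.

Xie X, Geng Z. A recursive method for structural learning of directed acyclic graphs. J Mach Learn Res 2008;9:459–483.

Xie X, Geng Z, Zhao Q. Decomposition of structural learning about directed acyclic graphs. Artif Intell 2006;170:422–439.

## Appendix A. Proofs of Theoretical Results

The proofs use nothing beyond Section 2. We need one definition and two lemmas.

**Definition 6.** Vertices $x$ and $y$ are *linked* if they are adjacent or there is a route $x\to\sigma\leftarrow y$ with $\sigma$ a single section.

**Lemma 7.** *In a split $(A,K,B)$, no vertex of $A$ is linked to a vertex of $B$.*

**Proof.** No edge joins $A$ to $B$, since these sets are *c*-separated. A route $x\to\sigma\leftarrow y$ with $x\in A$ and $y\in B$ must therefore meet $K$, and can do so only in $\sigma$. But then it is $K$-open, contrary to Definition 2. ∎

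**Lemma 8.** *If $X$ is contained in a node and $y\in V\setminus W(X)$, then there is a split $(A,K,B)$ with $K\subseteq W(X)$, $X\cap A\neq\varnothing$ and $y\in B$.*

**Proof.** Among all paths in $\mathcal T$ from a node containing $X$ to a node containing $y$, take a shortest one. Its first node $C$ is a subset of $W(X)$, so $y\notin C$ and there is a second node $C'$. By minimality, some $x\in X$ is not in $C'$. Neither $x$ nor $y$ belongs to $K=C\cap C'\subseteq W(X)$, so the split at $(C,C')$ has $x\in A$ and $y\in B$. ∎

**Proof of Theorem 4.** Write $W=W(u,v)$, and suppose that $\rho$ is an $S$-open route from $u$ to $v$. Then

$$h(x)\le m\quad\text{for every vertex } x \text{ of } \rho. \tag{3}$$

Otherwise a section of greatest level would be neither first nor last, so it would be head-to-head by (1), and it would avoid $S$.

Delete the head-to-head sections from $\rho$, keeping every occurrence of a vertex in the other sections. What remains is a sequence from $u$ to $v$ whose consecutive terms are linked. It avoids $S$, so by (3) it contains no vertex of $W$ other than $u$ and $v$. Keep the part that ends at the first $v$ and starts at the last $u$ before it:

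$$u=x_0,\ x_1,\ \dots,\ x_k=v,\qquad x_1,\dots,x_{k-1}\notin W.$$

Here $k\ge2$, because $u$ and $v$ are non-adjacent, and a section $\sigma$ with $u\to\sigma\leftarrow v$ would have level greater than $m$, contrary to (3).

Apply Lemma 8 with $X=\{u,v\}$ and $y=x_1$. It gives a split $(A,K,B)$ such that $K\subseteq W$, $x_1\in B$, and $u$ or $v$ lies in $A$. The terms $x_1,\dots,x_{k-1}$ avoid $K$, so Lemma 7 shows successively that all of them lie in $B$. But $u$ is linked to $x_1$ and $v$ is linked to $x_{k-1}$, so by Lemma 7 neither $u$ nor $v$ lies in $A$. This is a contradiction. ∎

**Proof of Theorem 3.** Conditions 2 and 3 each include the existence of a *c*-separator. Under condition 1 we have $v\notin W(u)$, so Lemma 8 gives a split $(A,K,B)$ with $u\in A$ and $v\in B$, and $K$ *c*-separates $u$ and $v$.

Conversely, suppose that $u$ and $v$ are *c*-separated and that condition 1 fails. Let $C$ be any node containing both. They are non-adjacent, so Theorem 4 provides a *c*-separator $S\subseteq W(u,v)\subseteq W(u)\cap W(v)$. If some separator connected to $C$ contains $u$ and $v$, condition 3 holds. If none does, then no other node $D$ contains both, since by (2) they would lie in the first separator on the path from $C$ to $D$. Hence $W(u,v)=C$, and condition 2 holds. ∎

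**Proof of Proposition 5.** The parents $u,v$ of a complex are linked. If they shared no node, Lemma 8 would give a split with $u\in A$ and $v\in B$, contrary to Lemma 7. ∎
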